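# Inertial proximal splitting for bilevel equilibria without a geometric assumption: a characterization by the class $(S_+)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial proximal splitting algorithm of Balhag, Mazgouri, Riahi and Théra seeks an equilibrium of a monotone bifunction $g$ among the equilibria of a monotone bifunction $f$. We determine the upper levels $g$ for which it works with no geometric assumption on $f$.

We suppose that $g$ is defined on a whole Hilbert space of dimension at least two and that its operator $A^g$ is bounded on bounded sets. The inertia is at most $1/5$, the steps $\lambda_n$ lie in $\ell^2\setminus\ell^1$, and the penalties $\beta_n$ are nondecreasing with $\inf\lambda_n\beta_n>0$. Consider all solvable problems obtained by choosing $f$ and a linear perturbation of $g$. We prove that weak convergence to a solution on all of them is equivalent to strong convergence on all of them. Both hold exactly when $A^g$ is strictly monotone and of Browder's class $(S_+)$. A companion theorem treats weak cluster points when the solution set is bounded.

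The results also cover prox-penalization and, for Lipschitz $A^g$, hybrid steepest descent. In $\ell^2$, all three methods can fail from every starting point, even weakly, on a problem with a strictly convex quadratic upper level and a unique solution.

**Keywords:** bilevel equilibrium problems; proximal splitting; operators of class $(S_+)$; weak and strong convergence.

**AMS classification:** 90C33; 47H05; 49J40; 65K15.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space and $K\subset\mathcal H$ a nonempty closed convex set. Given monotone bifunctions $f:K\times K\to\mathbb R$ and $g:\mathcal H\times\mathcal H\to\mathbb R$, we study the problem

$$\text{find }\bar x\in S_f\text{ such that } g(\bar x,y)\ge0\quad\forall y\in S_f, \tag{BEP}$$

where $S_f=\{u\in K: f(u,y)\ge0\ \ \forall y\in K\}$. Its solution set is denoted by $S$.

Moudafi [17] proved weak convergence of a proximal method for (BEP) under a condition on the decay of $\|x_{n+1}-x_n\|$, which cannot be checked in advance. Chbani and Riahi [14] replaced it by a *geometric assumption* modelled on [3, 4]. This is a summability condition that links the penalty parameters to the growth of $f$ away from $S_f$. Conditions of this kind remain central in recent work [10, 20].

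Inertial terms in the sense of Alvarez and Attouch [1] were added to the penalized proximal method in [7]. Balhag, Mazgouri, Riahi and Théra [6] combined them with the splitting of Passty [19]. We write their method so as to include two related ones.

---

**Algorithm.**

**Initialization.** Fix sequences $\{\alpha_n\},\{\lambda_n\},\{\beta_n\}$. Choose $n_0\ge1$ and $x_{n_0-1},x_{n_0}\in\mathcal H$.

**Iterative step.** For $n\ge n_0$, set
$$y_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad z_{n+1}=y_n-\lambda_n\xi_n,\qquad x_{n+1}=J^{f}_{\lambda_n\beta_n}(z_{n+1}), \tag{1}$$
where $\xi_n\in A^g(\hat x_n)$ and one of the following rules is used throughout:

- **(IPSA)** $\hat x_n=z_{n+1}$, so that $x_{n+1}=J^f_{\lambda_n\beta_n}J^g_{\lambda_n}(y_n)$, as in [6];
- **(PP)** $\hat x_n=x_{n+1}$, the prox-penalization method of [14, 7];
- **(HSD)** $\hat x_n=y_n$, an inertial form of Yamada's hybrid steepest descent [21].

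---

The operator $A^g$ and the resolvents $J$ are recalled in Section 2. A sequence generated by (1) is called a *run*.

The geometry of $f$ is usually unknown, so one would like a guarantee that depends on $g$ alone. Two such guarantees are classical. If $g$ is strongly monotone, methods of this type converge strongly; see [21] and [6, Theorem 3.4]. In finite dimension, and under boundedness hypotheses, the distance to $S$ tends to zero for convex or paramonotone upper levels [13, 18, 22]. The restriction to finite dimension persists in recent results; see the discussion in [10, Sections 1 and 1.2]. To our knowledge, it was not known whether the second guarantee survives in Hilbert space for the weak topology.

We show that it does not, and we identify the missing property. It is Browder's condition $(S_+)$ [12], a variant of which is proposed in [6, Section 3.3] as a way to pass from weak to strong convergence. Once the geometric assumption is removed, this condition is already necessary for weak convergence.

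Section 2 contains the definitions and the standing assumptions. In particular, $A^g$ is bounded on bounded sets, and Lipschitz in the case (HSD), and
$$0\le\alpha_n\le\tfrac15,\qquad \{\lambda_n\}\in\ell^2\setminus\ell^1,\qquad \{\beta_n\}\text{ is nondecreasing},\qquad \inf_n\lambda_n\beta_n>0. \tag{2}$$

In Subsection 3.1 we prove that $\operatorname{dist}(x_n,S)\to0$ when $S$ is nonempty and bounded and $A^g$ is of class $(S_+)$ and *rotation-free* (Theorem 3.4). Every paramonotone operator is rotation-free.

Subsection 3.2 contains the main construction (Theorem 3.5). Suppose that $(S_+)$ fails at a single point $u$ that is not an equilibrium of $g$. For any parameters satisfying (2), we build a lower level such that $S_f$ is a segment, $S=\{u\}$, and no run converges weakly to $u$.

Subsection 3.3 combines these results into necessary and sufficient conditions (Theorem 3.7). Section 4 treats quadratic upper levels, and three auxiliary lemmas are proved in the Appendix.

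## 2. Notations and background

**Definition 2.1.** A bifunction $f:K\times K\to\mathbb R$ is *admissible* if, for all $x,y,z\in K$:

1. $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$;
2. $f(x,\cdot)$ is convex and lower semicontinuous;
3. $\limsup_{t\downarrow0}f(x+t(z-x),y)\le f(x,y)$.

A *lower level* is an admissible bifunction, on some nonempty closed convex set $K$, with $S_f\neq\emptyset$.

### 2.1. Preliminaries from convex analysis

For $x\in K$ put
$$A^f(x)=\{b\in\mathcal H: f(x,y)\ge\langle b,y-x\rangle\ \ \forall y\in K\},$$
and put $A^f(x)=\emptyset$ otherwise. If $f$ is admissible, the resolvent $J^f_\lambda=(\mathrm{Id}+\lambda A^f)^{-1}$ is everywhere defined [9, 15]. Thus $A^f$ is maximally monotone, and its zero set is $S_f$. We write $A=A^g$ and $B=A^f$.

We use the following standard facts [8]. The graph of a maximally monotone operator is sequentially closed for weak–strong and for strong–weak convergence. Since $g(x,\cdot)$ is continuous, $A$ has full domain, so its sum with any maximally monotone operator is maximally monotone. The set $S$ is the zero set of $A+N_{S_f}$, hence closed and convex. For $u\in S_f$,
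$$\begin{aligned}u\in S&\iff \exists a\in Au:\ \langle a,v-u\rangle\ge0\quad\forall v\in S_f\\&\iff \langle\zeta,u-v\rangle\le0\quad\forall v\in S_f,\ \forall\zeta\in Av.\end{aligned}\tag{3}$$

**Definition 2.2.** The operator $A$ is:

1. *of class $(S_+)$ at $u$* if $a_j\in Au_j$, $u_j\rightharpoonup u$ and $\limsup\langle a_j,u_j-u\rangle\le0$ imply $u_j\to u$; it is *of class $(S_+)$* if this holds at every $u$;
2. *strictly monotone* if $\langle a_1-a_2,u_1-u_2\rangle>0$ whenever $a_i\in Au_i$ and $u_1\ne u_2$;
3. *rotation-free* if $\langle a_2-a_1,u_3-u_1\rangle=0$ whenever $a_i\in Au_i$ and $\langle a_i-a_j,u_i-u_j\rangle=0$ for all $i,j\in\{1,2,3\}$.

**Remark 1.** Paramonotone operators, which include subdifferentials and strictly monotone operators, are rotation-free. Indeed, in the situation of item 3, paramonotonicity gives $a_1,a_2\in Au_1\cap Au_3$. Monotonicity then gives both signs for $\langle a_2-a_1,u_3-u_1\rangle$.

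**Remark 2.** Rotations must be excluded even under a geometric assumption. Take $K=\mathcal H=\mathbb R^2$, $f=0$, $g(x,y)=\det(x,y)$ and $\alpha_n=0$. Then $S=\{0\}$, while (IPSA) gives $\|x_{n+1}\|=(1+\lambda_n^2)^{-1/2}\|x_n\|$. A run starting away from $0$ therefore does not tend to $0$. This classical example shows that [6, Theorem 3.3] needs an additional hypothesis. No result of [6] is used below.

### 2.2. Assumptions

The following conditions are in force from now on.

- The bifunction $g$ is admissible on $\mathcal H\times\mathcal H$, and $A$ is bounded on bounded sets.
- Whenever (HSD) is considered, $A$ is single-valued and Lipschitz continuous.
- The sequences $\{\lambda_n\}$ and $\{\beta_n\}$ are positive and (2) holds. In particular, $\beta_n\to\infty$ and $\sum\lambda_n/\beta_n<\infty$.

The letter $c$ denotes positive constants that may change from line to line.

## 3. The main results

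### 3.1. Strong convergence

Along a run,
$$x_{n+1}-y_n=-\lambda_n(\xi_n+\beta_nb_n)\qquad\text{with } b_n\in Bx_{n+1}.$$
Following Attouch and Cabot [2], we use the weights
$$\theta_n=1+\alpha_{n+1}+\alpha_{n+1}\alpha_{n+2}+\dots\in[1,\tfrac54],\qquad \tau_n=\theta_n\lambda_n.$$
Set $d_n=x_n-x_{n-1}$, $w_n=x_n+\alpha_n\theta_nd_n$, and
$$E_n(v)=\|w_n-v\|^2+\tfrac18\|d_n\|^2,\qquad \Delta_n=\big(\|x_{n+1}-y_n\|^2+\|d_n\|^2\big)^{1/2}.$$
Since $\alpha_n\theta_n\le\frac14$, the Cauchy–Schwarz inequality gives
$$\|x_n-v\|^2\le\tfrac32E_n(v). \tag{4}$$
The points $x_{n-1},x_n,x_{n+1},y_n,w_n,w_{n+1}$ lie within $c\Delta_n$ of one another, and within $c\Delta_n+\lambda_n\|\xi_n\|$ of $\hat x_n$.

**Lemma 3.1.** *Let $\chi=1$ for* (HSD) *and $\chi=0$ otherwise. For every $v\in\mathcal H$,*
$$E_{n+1}(v)-E_n(v)+\tfrac1{20}\Delta_n^2+2\tau_n\big[\langle\xi_n,\hat x_n-v\rangle+\beta_n\langle b_n,x_{n+1}-v\rangle\big]\le3\chi\lambda_n^2\|\xi_n\|^2. \tag{5}$$

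*Proof.* Write $\theta=\theta_n$, $\alpha=\alpha_n$, $\kappa=\theta(\theta-1)\le\frac5{16}$ and $r=x_{n+1}-y_n=d_{n+1}-\alpha d_n$. Then $w_{n+1}=x_{n+1}+(\theta-1)d_{n+1}$ and $w_{n+1}-w_n=\theta r$. Using $2\langle r,d_{n+1}\rangle=\|r\|^2+\|d_{n+1}\|^2-\alpha^2\|d_n\|^2$, we get
$$\|w_{n+1}-v\|^2-\|w_n-v\|^2=2\theta\langle r,x_{n+1}-v\rangle-\theta\|r\|^2+\kappa\big(\|d_{n+1}\|^2-\alpha^2\|d_n\|^2\big).$$
By convexity, $\|d_{n+1}\|^2\le\alpha\|d_n\|^2+\frac54\|r\|^2$. Hence
$$\begin{aligned}E_{n+1}(v)-E_n(v)\le{}&2\theta\langle r,x_{n+1}-v\rangle-\tfrac\theta2\|r\|^2\\&+\big[\tfrac54(\kappa+\tfrac18)-\tfrac\theta2\big]\|r\|^2+(1-\alpha)(\kappa\alpha-\tfrac18)\|d_n\|^2.\end{aligned}$$
The coefficients on the second line are at most $-\frac5{64}$ and $-\frac1{20}$.

Now substitute $r=-\lambda_n(\xi_n+\beta_nb_n)$ in the scalar product. It remains to check that
$$\langle-\lambda_n\xi_n,x_{n+1}-\hat x_n\rangle\le\tfrac14\|r\|^2+\chi\lambda_n^2\|\xi_n\|^2.$$
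This holds because $x_{n+1}-\hat x_n$ equals $r+\lambda_n\xi_n$, $0$ and $r$ under the three rules, respectively. ∎

**Corollary 3.2.**

1. *The difference of two runs of the same method is bounded.*
2. *Suppose that, for some $R_0$, $\langle b,x\rangle\ge(\|x\|-R_0)_+$ whenever $b\in Bx$. Then every run is bounded. The bound is uniform over runs with $n_0$ large and initial points in a given bounded set.*

*Proof.* 1. The proof of (5) uses only linear relations between the iterates, so it applies to the difference of two runs. With $v=0$, the bracket is nonnegative by monotonicity. The energy of the difference therefore satisfies $E_{n+1}\le(1+c\lambda_n^2)E_n$.

2. Fix $a\in A0$. Since $\|J^g_{\lambda_n}y_n\|\le\|y_n\|+\lambda_n\|a\|$, all three rules give $\|\hat x_n\|\le\|x_{n+1}\|+\Delta_n+c$. For $v=0$, the bracket in (5) is thus at least
$$\beta_n(\|x_{n+1}\|-R_0)_+-\|a\|\big(\|x_{n+1}\|+\Delta_n+c\big).$$
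Once $\tau_n\le1$ and $\beta_n\ge\|a\|+1$, the quantity $\frac1{20}\Delta_n^2+2\tau_n[\,\cdots]$ is nonnegative unless $\|x_{n+1}\|+\Delta_n\le c$. Consequently
$$1+E_{n+1}(0)\le\max\big\{c,\ (1+c\lambda_n^2)(1+E_n(0))\big\}.\qquad∎$$

An *$R$-piece* is a run together with a finite interval $I$ of indices such that $\|x_{n-1}\|,\|x_n\|,\|x_{n+1}\|\le R$ for all $n\in I$. Its *length* is $\sum_{n\in I}\tau_n$. On $R$-pieces, $\hat x_n$ and $\xi_n$ are uniformly bounded, and $\|b_n\|\le c(\Delta_n+\lambda_n)$ by (2). Closedness of the graph of $B$ gives the following implication for steps $n_k\to\infty$ taken from $R$-pieces:
$$\Delta_{n_k}\to0\ \text{ and }\ \hat x_{n_k}\rightharpoonup y\quad\Longrightarrow\quad y\in S_f. \tag{6}$$

The next proof uses occupation measures, a standard tool for processes with vanishing steps [23]. Here they also record the possible failure of strong convergence.

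**Lemma 3.3.** *Let $A$ be rotation-free and of class $(S_+)$ at every point of $S_f$. Let $I_k$ be $R$-pieces, possibly of different runs, whose first indices and lengths $T_k$ tend to infinity. Then, along a subsequence, there are $n_k\in I_k$ and $u\in S$ with $E_{n_k}(u)\to0$.*

*Proof.* **Step 1: A limit measure.** Let $\mathcal H_0$ be a separable closed subspace containing all the vectors involved. The points
$$X_n=\big(\hat x_n,\ \xi_n,\ \langle\xi_n,\hat x_n\rangle,\ \|\hat x_n\|^2,\ \Delta_n\big)$$
lie in a product of two closed balls of $\mathcal H_0$ and three compact intervals. With the weak topology on the balls, this product is compact and metrizable. Along a subsequence, the probability measures $T_k^{-1}\sum_{n\in I_k}\tau_n\delta_{X_n}$ converge to a probability measure $\mu$. Every point $(y,a,p,N,\Delta)$ of $\operatorname{supp}\mu$ is a limit of points $X_{n_k}$ with $n_k\in I_k$.

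For $v\in S_f$ we have $\langle b_n,x_{n+1}-v\rangle\ge0$. Summing (5) gives $\sum_{I_k}\Delta_n^2\le c(1+T_k)$, and hence $T_k^{-1}\sum_{I_k}\tau_n\Delta_n^2\to0$. On $\operatorname{supp}\mu$ we therefore have $\Delta=0$, and $y\in S_f$ by (6). We also have $p\ge\langle a,y\rangle$ there, because $\langle\xi_{n_k}-\zeta,\hat x_{n_k}-y\rangle\ge0$ for $\zeta\in Ay$.

Let $D\subset S_f$ be the convex hull of finitely many points, and let $\kappa\ge0$ be nonincreasing and Lipschitz on $[0,\infty)$. Put $V_n^D=\min_DE_n=E_n(P_Dw_n)$. A primitive $\Phi$ of $\kappa$ is concave, so (5) yields
$$\Phi(V^D_{n+1})-\Phi(V^D_n)\le-2\tau_n\kappa(V^D_n)\langle\xi_n,\hat x_n-P_Dw_n\rangle+c\lambda_n^2.$$
On the right, replace $w_n$ by $\hat x_n$ and $V_n^D$ by $\operatorname{dist}(\hat x_n,D)^2$, at a cost of at most $c\tau_n(\Delta_n+\lambda_n)$. Sum over $I_k$ and divide by $T_k$. Since $D$ is finite-dimensional, $P_D$ is continuous from the weak to the norm topology. In the limit,
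$$\int\kappa\big(N-2\langle y,P_Dy\rangle+\|P_Dy\|^2\big)\,\big(p-\langle a,P_Dy\rangle\big)\,d\mu\le0. \tag{7}$$

**Step 2: Use of $(S_+)$.** Take $\kappa=1$ and an increasing sequence of sets $D$ whose union is dense in $S_f\cap\mathcal H_0$. Dominated convergence gives $\int(p-\langle a,y\rangle)\,d\mu\le0$. Hence $p=\langle a,y\rangle$ almost everywhere.

At each such point of $\operatorname{supp}\mu$, condition $(S_+)$ gives $\hat x_{n_k}\to y$. It follows that
$$N=\|y\|^2,\qquad a\in Ay,\qquad E_{n_k}(y)\to0.$$
It remains to prove that $y\in S$ almost everywhere.

**Step 3: Absence of rotations.** Let $\nu$ be the law of $(y,a)$ under $\mu$. The weak and norm Borel sets of $\mathcal H_0^2$ coincide. Let $Z$ be the support of $\nu$ for the norm topology and $(\bar y,\bar a)$ its mean. Every $(y,a)\in Z$ satisfies $y\in S_f$ and $a\in Ay$, and $\bar y\in S_f$.

By (7), $\int\langle a,y-v\rangle\,d\nu\le0$ for all $v\in S_f$. In particular,
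$$\iint\langle a-a',y-y'\rangle\,d\nu\,d\nu=2\int\langle a,y-\bar y\rangle\,d\nu\le0.$$
The integrand on the left is continuous and nonnegative, so it vanishes on $Z\times Z$.

Apply Definition 2.2(3) to three points of $Z$ and integrate over the second one. This gives $\langle a,y-y'\rangle=\langle\bar a,y-y'\rangle$ on $Z\times Z$. The choice $v=y'$ now shows that $\langle\bar a,\bar y-y'\rangle\le0$ on $Z$. This function has mean zero, so it vanishes on $Z$. Therefore
$$\langle a,y-y'\rangle=0\qquad\text{for all }(y,a),(y',a')\in Z. \tag{8}$$

Suppose that $(y',a')\in Z$ and $y'\notin S$. By (3), there are $v\in S_f$, $\zeta\in Av$ and $\eta>0$ such that $\langle\zeta,y-v\rangle>0$ whenever $\|y-y'\|<2\eta$. Choose $t\in(0,1)$ so that $v_t=y'+t(v-y')$ satisfies $\|v_t-y'\|<\eta$. By (8), on $Z$,
$$\langle a,y-v_t\rangle=t\langle a,y-v\rangle\ge t\langle\zeta,y-v\rangle.$$
With $D=\{v_t\}$ and $\kappa(s)=(\eta^2-s)_+$, the integral in (7) is then strictly positive, a contradiction. ∎

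**Theorem 3.4.** *Let $f$ be any lower level. Suppose that $A$ is rotation-free and of class $(S_+)$ at every point of $S_f$.*

1. *If a run is bounded, then $S\ne\emptyset$, the run is relatively compact, and $\operatorname{dist}(x_n,S)\to0$.*
2. *If $S$ is nonempty and bounded, then every run is bounded.*

*In particular, if $S=\{u\}$, every run converges strongly to $u$.*

*Proof.* In case 1, $S\neq\emptyset$ by Lemma 3.3. In both cases, bounded subsets of $S$ are relatively compact. Indeed, if $u_j\in S$ and $u_j\rightharpoonup u$, then (3) provides $a_j\in Au_j$ with $\langle a_j,u_j-u\rangle\le0$, so $u_j\to u$.

Put $V_n=\min_SE_n$ and fix $R$. We claim that, uniformly on $R$-pieces,
$$V_{n+1}\le V_n+o(\tau_n)\qquad(n\to\infty). \tag{9}$$
Otherwise, there are $\varepsilon>0$ and steps $n=n_k\to\infty$ with $V_{n+1}-V_n\ge\varepsilon\tau_n$. We may assume that $u_k=P_Sw_{n_k}\to u\in S$ and $\hat x_{n_k}\rightharpoonup y$. By (5),
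$$\varepsilon\tau_n+\tfrac1{20}\Delta_n^2+2\tau_n\langle\xi_n,\hat x_n-u_k\rangle\le c\lambda_n^2.$$
Thus $\Delta_{n_k}\to0$, $y\in S_f$, and $\limsup\langle\xi_{n_k},\hat x_{n_k}-u\rangle\le-\varepsilon/2$. With $a\in Au$ as in (3), monotonicity bounds the lower limit from below by $\langle a,y-u\rangle\ge0$. This contradiction proves (9).

Fix $\varepsilon>0$. By Lemma 3.3, there is $T$ such that every sufficiently late $R$-piece of length at least $T$ contains an index $i$ with $V_i\le\varepsilon$.

Consider a sufficiently late $R$-piece $[n',n)$ that either has length at least $T$ or satisfies $V_{n'}\le\varepsilon$. It contains an index $i$ with $V_i\le\varepsilon$ and $\sum_{i\le j<n}\tau_j\le T+1$. By (9),
$$V_n\le2\varepsilon. \tag{10}$$
For a bounded run this gives $V_n\to0$, which proves assertion 1.

Now let $S$ be nonempty and bounded. By nonexpansiveness of the resolvents, there is $R$ such that $V_n\le1$ implies $\|x_{n-1}\|,\|x_n\|,\|x_{n+1}\|\le R$. Start a run at a large index $n_0$, with $x_{n_0-1}=x_{n_0}\in S$. If $n$ were the first index with $V_n>1$, then (10), applied to $[n_0,n)$ with $\varepsilon=\frac12$, would give a contradiction. This run is therefore bounded, and so are all the others by Corollary 3.2(1). ∎

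**Remark 3.** A geometric assumption serves to make $\lim\|x_n-u\|$ exist for every $u\in S$. Whenever this holds and $S\ne\emptyset$, Theorem 3.4(1) gives strong convergence of the whole run, even if $S$ is unbounded.

### 3.2. Weak convergence analysis

**Theorem 3.5.** *Suppose that $0\notin Au$ and that $A$ is not of class $(S_+)$ at $u$. Then there are a Lipschitz convex function $\Psi:\mathcal H\to\mathbb R$ and a bounded skew-adjoint operator $W$, depending on $g$ and on the parameters in* (2)*, such that the lower level*
$$f(x,y)=\Psi(y)-\Psi(x)+\langle W(x-u),y-x\rangle$$
*has the following properties:*

1. *$S_f$ is a line segment and $S=\{u\}$;*
2. *every run is bounded and has a weak cluster point different from $u$.*

The idea is as follows. Failure of $(S_+)$ produces an infinite-dimensional simplex along which the upper level exerts almost no force. In each stage of the construction, a weak penalty draws the iterate into new coordinates of this simplex. The operator $W$ then transports it as a wave until $\beta_n$ is large enough to make the motion fast. Finally the wave meets an oblique obstacle, which deflects it in one fixed direction.

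Motion through infinitely many coordinates is familiar from the examples of Baillon [5] and Hundal [16], where weak convergence holds and strong convergence fails. Here it is used to destroy weak convergence.

*Proof.* Translate so that $u=0$, put $\vartheta=1/200$, and apply Lemma A.1. Replacing $A$ and $B$ by $r^{-1}A(r\,\cdot)$ and $r^{-1}B(r\,\cdot)$ only dilates the runs, so we may take $r=1$ in that lemma. We obtain an orthonormal family $e,e_1,e_2,\dots$ such that $A0$ contains a positive multiple of $e$. Write
$$s(x)=\langle x,e\rangle,\qquad Px=x-s(x)e,\qquad \Sigma=\overline{\operatorname{co}}\{e_j\},\qquad Q=\Sigma+[-1,1]e.$$
Note that $0\in\Sigma$. There are $m,\delta_0>0$ and $\epsilon_j\to0$ such that, for $\xi\in Ax$ and $x$ in any given bounded set,
$$\langle\xi,x-e_j\rangle\ge m\,s(x)-c\big(\epsilon_j+\operatorname{dist}(x,Q)\big), \tag{11}$$
$$\langle\xi,e\rangle\ge(1-\vartheta)m\qquad\text{if }\operatorname{dist}(x,\Sigma)\le\delta_0. \tag{12}$$
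Both properties persist if some of the $e_j$ are discarded.

**Step 1: Choice of the stages.** Put $\Gamma(n)=1+\sum_{j<n}\tau_j(1+\beta_j)$, $\eta_1=\frac18$ and $N^3_0=1$. Given $\eta_k$ and $N_{k-1}^3$, make the following choices in order.

- Choose $N_k^0>N^3_{k-1}$ such that $m/\beta_n\le\eta_k$ for $n\ge N_k^0$.
- For $M_k>0$, set
$$\phi_k(\nu)=\int_0^\nu\min\{\eta_k,M_kt\}\,dt,\qquad h_{k,n}=2\phi_k'(m/\beta_n)\le2\eta_k.$$
The series $\sum_{n\ge N_k^0}\tau_nh_{k,n}$ converges, and its sum tends to infinity with $M_k$. Choose $M_k$ and $N_k^1$ so that
$$\sum_{N_k^0\le n<N_k^1}\tau_nh_{k,n}\ge k,\qquad\sum_{n\ge N_k^1}\tau_nh_{k,n}\le\frac1k. \tag{13}$$
- Apply Lemma A.3 with $N^1=N_k^1$ and $\delta=2^{-k}/\Gamma(N_k^1)$. This gives $N_k^2,N_k^3,\omega_k,\rho_k$ and $i_k$.
- Put $\eta_{k+1}=\min\{\eta_k/2,\ 1/(k\Gamma(N_k^3))\}$.

Next select pairwise disjoint subfamilies $\{e_{k,i}\}_{i\in\mathbb Z}$ of $\{e_j\}$, the $k$th consisting of vectors with $\epsilon_j\le\eta_{k+1}$. Discard the unused vectors. Let $\mathcal H_k$ be the closed span of the $k$th subfamily, and $\Pi_k$ the orthogonal projection onto it.

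Lemma A.2 provides a skew-adjoint operator $W_k$ on $\mathcal H_k$, of norm $\pi$, and a curve
$$p_k(\sigma)=\exp(-\sigma W_k)\,p_k=\sum_{i\in\mathbb Z}F(i-\sigma)\,e_{k,i}\in\Sigma,\qquad p_k=p_k(0),$$
whose coefficients are nonnegative and sum to $1$.

**Step 2: The lower level.** Define
$$\psi_k(x)=\sup_{0\le\nu\le\eta_k}\Big\{-\nu\big(s(x)+2\eta_{k+1}\big)+\phi_k(\nu)\big(\|Px-p_k\|-2\big)\Big\},$$
$$\ell_k(x)=\big(\langle x,e_{k,i_k}\rangle-s(x)-\tfrac14\big)_+,$$
$$\Psi=\operatorname{dist}(\cdot,Q)+\sum_{k\ge1}\big(\psi_k+\rho_k\ell_k+\eta_{k+1}\|\Pi_k\cdot\|\big),\qquad W=\sum_{k\ge1}\omega_kW_k\Pi_k.$$
The function $\psi_k$ is nonnegative, convex and $2\eta_k$-Lipschitz. On $Q$ it is at most $\eta_k$. Since $\phi_k(\nu)=o(\nu)$, it vanishes at $x\in Q$ exactly when $s(x)\ge-2\eta_{k+1}$. Consequently $\Psi$ is nonnegative, convex and Lipschitz, and its zero set is the segment $[0,e]$.

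We have $B=\partial\Psi+W$. For $b\in Bx$ and any $v$,
$$\langle b,x-v\rangle\ge\Psi(x)-\Psi(v)+\langle Wv,x\rangle. \tag{14}$$
With $v=0$, this shows that $S_f\subset[0,e]$ and, by Corollary 3.2(2), that all runs are bounded. Since $We=0$, in fact $S_f=[0,e]$. As $A0$ contains a positive multiple of $e$, (3) gives $S=\{0\}$.

Fix a run and suppose, for a contradiction, that
$$s(x_n)\to0. \tag{15}$$
Then $s(\hat x_n)\to0$ and $s(w_n)\to0$ as well. From now on $k$ is large, constants may depend on the run but not on $k$ or $n$, and $h_n=h_{k,n}$.

We write $\mathrm{err}_n$ for a nonnegative quantity whose sum over the range of $n$ under consideration tends to $0$ as $k\to\infty$. Throughout $[N_k^0,N_k^3)$, the quantities $\lambda_n^2$ and $\eta_{k+1}\tau_n(1+\beta_n)$ are of this kind.

**Step 3: Estimates within a stage.** Let $v\in Q$, with $Pv\in\mathcal H_k$ and $s(v)\ge-2\eta_k$. Then $\psi_l(v)=0$ for $l<k$, $\sum_{l>k}\psi_l(v)\le2\eta_{k+1}$, and $\ell_l(v)=0$ for $l\ne k$. Hence (14) gives
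$$\begin{aligned}\langle b_n,x_{n+1}-v\rangle\ge{}&\operatorname{dist}(x_{n+1},Q)+\psi_k(x_{n+1})-\psi_k(v)\\&+\rho_k\big(\ell_k(x_{n+1})-\ell_k(v)\big)+\langle Wv,x_{n+1}\rangle-3\eta_{k+1}.\end{aligned}\tag{16}$$

For $\sigma\in\mathbb R$ and $0\le h\le1$, we also have
$$\begin{aligned}\langle\xi_n,\hat x_n-p_k(\sigma)+he\rangle\ge{}&m\,s(x_{n+1})+(1-\vartheta)mh\\&-c\big(\eta_{k+1}+\operatorname{dist}(x_{n+1},Q)+\Delta_n+\lambda_n\big).\end{aligned}\tag{17}$$
To see this, average (11) with the weights $F(i-\sigma)$ and add $h\langle\xi_n,e\rangle$. If $\operatorname{dist}(\hat x_n,\Sigma)\le\delta_0$, use (12). Otherwise (15) gives $\operatorname{dist}(\hat x_n,Q)\ge\delta_0/2$, and it suffices to enlarge $c$. Finally, replace $\hat x_n$ by $x_{n+1}$ on the right.

When (16) and (17) are inserted into (5), the terms in $\operatorname{dist}(x_{n+1},Q)$ may be dropped, because $\beta_n\ge c$. Terms $c\tau_n\Delta_n$ are absorbed through $c\tau_n\Delta_n\le\frac1{40}\Delta_n^2+c'\lambda_n^2$.

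**Step 4: The run approaches $p_k$.** For $N_k^0\le n\le N_k^1$, put $v_n=p_k-h_ne$ and $U_n=E_n(v_n)$. The concave function $\nu\mapsto\nu h_n-2\phi_k(\nu)$ is maximal at $\nu_n=m/\beta_n$. Therefore
$$\psi_k(v_n)\le\nu_nh_n-2\phi_k(\nu_n).$$
Concavity of $\phi_k'$ gives $\phi_k(\nu_n)\ge\nu_nh_n/4$. Taking $\nu=\nu_n$ in the definition of $\psi_k(x)$, we find
$$\beta_n\big(\psi_k(x)-\psi_k(v_n)\big)\ge-m\big(s(x)+h_n+2\eta_{k+1}\big)+\tfrac14mh_n\|Px-p_k\|. \tag{18}$$

On the present range, $(\omega_k+\rho_k)\tau_n\beta_n$ is an error term, by the choice of $\delta$. So is $\|v_{n+1}-v_n\|=h_n-h_{n+1}$, because $\{\beta_n\}$ is nondecreasing. Combining (5), (16), (17) and (18), and noting that the terms $m\,s(x_{n+1})$ cancel, we obtain
$$U_{n+1}\le U_n-\tfrac m2\tau_nh_n\big(\|Px_{n+1}-p_k\|-4\vartheta\big)-\tfrac1{40}\Delta_n^2+\mathrm{err}_n.$$
By (15), $\sqrt{U_n}\le\|Px_{n+1}-p_k\|+\vartheta+c\Delta_n$. Thus
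$$U_{n+1}\le U_n-\tfrac m2\tau_nh_n\big(\sqrt{U_n}-5\vartheta\big)+\mathrm{err}_n\qquad(N_k^0\le n<N_k^1).$$

The numbers $U_n$ are uniformly bounded. By (13), some index in this range must therefore satisfy $\sqrt{U_n}\le6\vartheta$. After the last such index, $U_n$ increases by at most $c\tau_n+\mathrm{err}_n$ at the first step, and by at most $\mathrm{err}_n$ at each later step. Since $h_n\le2\eta_k$, we conclude that
$$E_{N_k^1}(p_k)\le36\vartheta^2+o(1). \tag{19}$$

**Step 5: The run follows the wave.** For $N_k^1\le n\le N_k^3$, now put
$$\sigma_n=\omega_k\sum_{N_k^1\le j<n}\tau_j\beta_j,\qquad v_n=p_k(\sigma_n).$$
Let $\iota\in\{0,1\}$. We have $\psi_k(v_n+\iota e)=0$. Since $2\phi_k(\nu_n)\le\nu_nh_n$,
$$\beta_n\psi_k(x)\ge-m\big(s(x)+2\eta_{k+1}+h_n\big).$$
The norm of $v_n+\iota e$ does not depend on $n$. With $t_n=\omega_k\tau_n\beta_n$, Taylor's formula gives
$$\begin{aligned}E_{n+1}(v_{n+1}+\iota e)-E_{n+1}(v_n+\iota e)&=-2\langle w_{n+1},v_{n+1}-v_n\rangle\\&\le2\tau_n\beta_n\langle Wv_n,x_{n+1}\rangle+\tfrac1{40}\Delta_n^2+ct_n^2.\end{aligned}$$
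Here $\tau_nh_n$ is an error term by (13), and $t_n^2$ is one by Lemma A.3(a). Use (5) and (16) with $v=v_n+\iota e$, and (17) with $h=0$. The terms containing $W$ cancel, and we obtain
$$\begin{aligned}E_{n+1}(v_{n+1}+\iota e)\le{}&E_n(v_n+\iota e)-2\rho_k\tau_n\beta_n\big[\ell_k(x_{n+1})-\ell_k(v_n+\iota e)\big]\\&+c\,\iota\,\tau_n+\mathrm{err}_n.\end{aligned}\tag{20}$$

On $[N_k^1,N_k^2)$, take $\iota=0$. By Lemma A.2, $\ell_k(v_n)\le1$, and $\ell_k(v_n)=0$ when $|\sigma_n-i_k|\ge1$. Lemma A.3(b) and (19) then give
$$E_{N_k^2}(v_{N_k^2})\le36\vartheta^2+o(1).$$

**Step 6: The obstacle.** On $[N_k^2,N_k^3)$, take $\iota=1$. Then $\ell_k(v_n+e)=0$, and the sum of the $\tau_n$ is $o(1)$ by Lemma A.3(a). Moreover, by (15),
$$E_n(v_n+e)=E_n(v_n)+1-2s(w_n)=E_n(v_n)+1+o(1).$$
Summing (20), we get, uniformly for $N_k^2\le n\le N_k^3$,
$$E_n(v_n)+2\rho_k\sum_{N_k^2\le j<n}\tau_j\beta_j\,\ell_k(x_{j+1})\le36\vartheta^2+o(1). \tag{21}$$
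By (4), $\|x_n-v_n\|\le8\vartheta=0.04$ on this range. Whenever $|\sigma_{j+1}-i_k|\le\frac12$, Lemma A.2 therefore gives
$$\ell_k(x_{j+1})\ge0.4-0.04-0.25-o(1)\ge0.1.$$
By Lemma A.3(c), the left side of (21) is at least $0.2$ for $n=N_k^3$. This is impossible, since $36\vartheta^2<0.001$.

Hence (15) fails. Being bounded, the run has a weak cluster point $y$ with $s(y)\neq0$. ∎

### 3.3. Characterization of the upper levels

A *linear perturbation* of $g$ is a bifunction $g(x,y)-\langle q,y-x\rangle$ with $q\in\mathcal H$. Its operator is $A-q$. The standing assumptions and the properties in Definition 2.2 are unaffected by such a perturbation.

Two finite-dimensional obstructions remain. The first is in the spirit of the oscillating paths constructed by Bolte and Pauwels [11]. The second is a local form of Remark 2.

**Proposition 3.6.**

1. *Suppose that $\dim\mathcal H\ge2$ and that $A$ is not strictly monotone. For some linear perturbation and some lower level, $S\ne\emptyset$ and no run converges weakly to a solution.*
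2. *Suppose that $A$ is not rotation-free. For some linear perturbation and some lower level, $S$ is a singleton and some run has a weak cluster point outside $S$.*

*Proof.* 1. After a translation, there are a unit vector $e_1$, a number $r_0>0$ and $a_\pm\in A(\pm r_0e_1)$ with $\langle a_+-a_-,e_1\rangle=0$. Perturb $g$ so that $a_\pm\perp e_1$. A further large perturbation orthogonal to $e_1$ ensures that $0\notin A0$. By monotonicity, $A0\subset e_1^\perp$.

Let $a^0$ be the element of least norm of $A0$ and $e=a^0/\|a^0\|$. For small $t>0$, set
$$r=tr_0,\qquad\Sigma=[-re_1,re_1],\qquad Q=\Sigma+[-r,r]e,\qquad m_\pm=\langle(1-t)a^0+ta_\pm,e\rangle.$$
For $\xi\in Ax$, monotonicity gives
$$\langle\xi,x\mp re_1\rangle\ge\langle(1-t)a^0+ta_\pm,x\rangle\ge m_\pm\langle x,e\rangle-c\operatorname{dist}(x,Q).$$
As $x\to0$, weak cluster points of $\xi\in Ax$ lie in $A0$, so $\liminf\langle\xi,e\rangle\ge\|a^0\|$. Also $m_\pm\to\|a^0\|$ as $t\to0$. Hence (12) holds with $m=m_\pm>0$ when $t$ and $\delta_0$ are small.

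Dilate so that $r=1$. Repeat Steps 1–4 of the preceding proof with these changes:

- take $p_k=e_1$, $m=m_+$ for even $k$, and $p_k=-e_1$, $m=m_-$ for odd $k$;
- take $N_k^3=N_k^1$ and $\omega_k=\rho_k=0$, so that $W=0$;
- take $\Psi=\operatorname{dist}(\cdot,Q)+\sum_k\psi_k$.

Then $S_f=\Sigma+[0,1]e$, and $0\in S\subset e^\perp$ by (3). Inequalities (16)–(18) hold at the points $p_k-h_ne$ as before. A run converging weakly to a solution would satisfy (15), and hence (19). By (4), $\|x_{N_k^1}-(-1)^ke_1\|\le0.04$ for all large $k$, contradicting weak convergence.

2. Let $(u_i,a_i)$, $i=1,2,3$, violate Definition 2.2(3). The matrix $(\langle a_i-a_1,u_j-u_1\rangle)_{i,j=2,3}$ is skew and nonzero, so $C=\operatorname{co}\{u_1,u_2,u_3\}$ is a nondegenerate triangle. Translate and perturb so that $\sum u_i=\sum a_i=0$.

On the plane spanned by $C$ there is a linear map $\Lambda$ with $\Lambda u_i=a_i$. Its projection $W$ onto that plane is skew and nonzero. Averaging the monotonicity inequalities at the three vertices gives, for $v\in C$ and $\xi\in Ax$,
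$$\langle\xi,x-v\rangle\ge\langle\Lambda v,x\rangle\ge\langle Wv,x\rangle-c\operatorname{dist}(x,C).$$
Take $f(x,y)=\operatorname{dist}(y,C)-\operatorname{dist}(x,C)$. Then $S_f=C$. The last display and (3) show that $0\in S$, and that every $x\in S$ satisfies $\langle Wv,x\rangle\le0$ for all $v\in C$. Thus $S=\{0\}$.

Choose $v\ne0$ whose orbit under $\exp(-tW)$ lies in $C$. Start a run with $x_{n_0-1}=x_{n_0}=v$, and put $v_n=\exp\big(-W\sum_{n_0\le j<n}\tau_j\big)v$. By Corollary 3.2(2), these runs are bounded uniformly for large $n_0$.

The bracket in (5), evaluated at $v_n$, is at least $\langle Wv_n,x_{n+1}\rangle-c(\Delta_n+\lambda_n)$. Also,
$$E_{n+1}(v_{n+1})-E_{n+1}(v_n)\le2\tau_n\langle Wv_n,x_{n+1}\rangle+c\tau_n(\Delta_n+\lambda_n).$$
It follows that $E_n(v_n)\le c\sum_{j\ge n_0}\lambda_j^2$. For large $n_0$, the run stays within $\|v\|/2$ of a circle of radius $\|v\|$ centred at $0$. Its weak cluster points are then nonzero. ∎

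**Theorem 3.7.** *Let $\dim\mathcal H\ge2$. Under the assumptions of Subsection 2.2, fix one of the three methods and its parameters.*

**I.** *Consider all problems with $S\ne\emptyset$ formed by a lower level and a linear perturbation of $g$. The following are equivalent:*

- (a) *on each of these problems, at least one run converges weakly to a solution;*
- (b) *on each of these problems, every run converges strongly to a solution;*
- (c) *$A$ is strictly monotone and of class $(S_+)$.*

**II.** *Consider those among these problems for which $S$ is also bounded. The following are equivalent:*

- (a) *on each of them, all weak cluster points of all runs are solutions;*
- (b) *on each of them, every run is relatively compact and satisfies $\operatorname{dist}(x_n,S)\to0$;*
- (c) *$A$ is rotation-free and of class $(S_+)$.*

*Proof.* In both parts, (b) implies (a). Theorem 3.4 shows that (c) implies (b); for part I, note that a strictly monotone operator is rotation-free and admits at most one solution.

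If $(S_+)$ fails at some $u$, choose $q\notin Au$, which is possible because $Au$ is bounded. Theorem 3.5, applied to $A-q$, then contradicts (a) in both parts. The remaining conditions in (c) follow from (a) by Proposition 3.6. ∎

**Remark 4.** For rotation-free $A$, one can dispense with linear perturbations by considering only problems in which $f$ and $g$ have no common equilibrium. The problem built in Theorem 3.5 is of this kind, since a common equilibrium would belong to $S=\{u\}$. Within this class, Theorems 3.4 and 3.5 show that II(a) and II(b) are equivalent to $(S_+)$ at every point $u$ with $0\notin Au$.

**Remark 5.** The lower level in Theorem 3.5 may have a nonzero skew part. We do not claim that $(S_+)$ is necessary when $f$ is restricted to convex minimization problems, or when the parameters do not satisfy (2).

## 4. Example

Let $L$ be a bounded linear operator on $\mathcal H$, and set
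$$\varphi(x)=\tfrac12\|Lx\|^2,\qquad g(x,y)=\varphi(y)-\varphi(x).$$
Then $A=L^*L$ is Lipschitz and rotation-free. If $u_j\rightharpoonup u$, then $\langle Au_j,u_j-u\rangle=\|L(u_j-u)\|^2+o(1)$. Hence $(S_+)$ holds, at one point or at all points, exactly when $L$ has closed range and finite-dimensional kernel.

Suppose first that $L$ is a compact perturbation of the identity. By Theorem 3.4, all three methods satisfy $\operatorname{dist}(x_n,S)\to0$ for every lower level with $S$ nonempty and bounded. This holds although $\varphi$ need not be strictly convex.

Now take $\mathcal H=\ell^2$ and
$$\varphi(x)=\frac12\sum_{j\ge1}\frac{x(j)^2}{j^2},\qquad\alpha_n=0,\qquad\lambda_n=\frac1n,\qquad\beta_n=n.$$
This function is strictly convex, but $(S_+)$ fails everywhere. Fix $u\ne0$, let $f$ be given by Theorem 3.5, and put $T=J_1^f$. The map $T$ is firmly nonexpansive, its fixed point set is a segment, and $u$ is the only minimizer of $\varphi$ on that segment. Nevertheless, none of the iterations
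$$x_{n+1}=T\big(\operatorname{prox}_{\varphi/n}(x_n)\big),\qquad x_{n+1}=J_1^{\,f+g/n}(x_n),\qquad x_{n+1}=T\big(x_n-\tfrac1n\nabla\varphi(x_n)\big)$$
converges weakly to $u$, whatever the starting point.

The first iteration is (IPSA). The second has the form of Moudafi's method, with a slowly vanishing regularization. The third is hybrid steepest descent. Thus the finite-dimensional theorem of Ogura and Yamada [18] does not extend to Hilbert space, even for the weak topology and with a unique solution.

## Appendix A. Auxiliary results

**Lemma A.1.** *Suppose that $0\notin A0$ and that $(S_+)$ fails at $0$. Let $0<\vartheta<1$, let $a^0$ be the element of least norm of $A0$, and put $e=a^0/\|a^0\|$. There are $r,m,\delta_0>0$, an orthonormal sequence $\{e_j\}\subset e^\perp$ and numbers $\epsilon_j\to0$ with the following properties. With $\Sigma=\overline{\operatorname{co}}\{re_j\}$ and $Q=\Sigma+[-r,r]e$, and for $\xi\in Ax$:*

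1. *$\langle\xi,x-re_j\rangle\ge m\langle x,e\rangle-c_R\big(\epsilon_j+\operatorname{dist}(x,Q)\big)$ whenever $\|x\|\le R$;*
2. *$\langle\xi,e\rangle\ge(1-\vartheta)m$ whenever $\operatorname{dist}(x,\Sigma)\le\delta_0$.*

*Proof.* Choose $a_j\in Au_j$ with $u_j\rightharpoonup0$, $\|u_j\|\to r_0>0$, $a_j\rightharpoonup a$ and $\limsup\langle a_j,u_j\rangle\le0$. Monotonicity gives $\langle a_j,u_j\rangle\to0$.

Passing to a subsequence and applying the Gram–Schmidt process, we find an orthonormal sequence $\{e_j\}$, orthogonal to $a$ and $a^0$, with $\|u_j-r_0e_j\|\to0$. Then $\langle a_j,e_j\rangle\to0$. Moreover, $\langle a_j,e_i\rangle\to0$ when either index tends to infinity and the other is fixed. After a further extraction,
$$\epsilon_j:=\|u_j-r_0e_j\|+|\langle a_j,u_j\rangle|+|\langle a_j-a,e\rangle|+\sup_i|\langle a_j,e_i\rangle|\longrightarrow0.$$

Choose $t\in(0,1)$ so small that $m=\langle(1-t)a^0+ta,e\rangle$ satisfies $0<(1-\vartheta)m<\|a^0\|$, and put $r=tr_0$. By monotonicity,
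$$\langle\xi,x-tu_j\rangle\ge\langle(1-t)a^0+ta_j,x\rangle-t\langle a_j,u_j\rangle.$$
The linear forms $\langle(1-t)a^0+ta_j-me,\cdot\,\rangle$ have uniformly bounded norms and are $O(\epsilon_j)$ on $Q$. This proves assertion 1.

We show that assertion 2 holds after finitely many $e_j$ are discarded. Otherwise there are $\zeta_k\in Av_k$ with $\langle\zeta_k,e\rangle<(1-\vartheta)m$ and $v_k-p_k\to0$, where $p_k\in\operatorname{co}\{re_j:j\ge k\}$. In particular, $v_k\rightharpoonup0$. Uniformly in $j\ge k$,
$$\langle\zeta_k,v_k-u_j\rangle\ge\langle a_j,v_k-u_j\rangle\ge-o(1).$$
Averaging gives $\langle\zeta_k,v_k-p_k/t\rangle\ge-o(1)$. Since $t<1$, it follows that $\limsup\langle\zeta_k,v_k\rangle\le0$.

Let $\zeta$ be a weak cluster point of $\{\zeta_k\}$. Passing to the limit in $\langle\zeta_k-\xi,v_k-x\rangle\ge0$ gives $\langle\zeta-\xi,-x\rangle\ge0$ for all $x$ and all $\xi\in Ax$. By maximality, $\zeta\in A0$. Hence $\langle\zeta,e\rangle\ge\|a^0\|>(1-\vartheta)m$, a contradiction. ∎

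**Lemma A.2.** *Let $F(x)=2\sin^2(\pi x/2)/(\pi x)^2$, with $F(0)=\frac12$, be the Fejér kernel. There is a skew-adjoint operator $W_0$ of norm $\pi$ on the real space $\ell^2(\mathbb Z)$ such that*
$$\exp(-\sigma W_0)\big(F(j)\big)_j=\big(F(j-\sigma)\big)_j\qquad\forall\sigma\in\mathbb R.$$
*Moreover, $\sum_jF(j-\sigma)=1$ and $0\le F\le\frac12$. Finally, $F(x)\ge0.4$ for $|x|\le\frac12$, and $F(x)\le\frac14$ for $|x|\ge1$.*

*Proof.* Associate with a sequence $(c_j)$ the function $\sum_jc_j\exp(\mathrm ijt)$ on $[-\pi,\pi]$. Let $W_0$ correspond to multiplication by $-\mathrm it$, which preserves real sequences.

The function $(1-|t|/\pi)\exp(\mathrm i\sigma t)$ has Fourier coefficients $F(j-\sigma)$, which proves the first identity. This function is continuous and its Fourier series converges absolutely, so evaluation at $t=0$ gives the sum. The bounds follow from $F(x)\le2/(\pi x)^2$, from $F(\frac12)=4/\pi^2$, and from the fact that $F$ is even and decreases on $[0,1]$. ∎

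**Lemma A.3.** *Put $\gamma_n=\tau_n\beta_n$. For every index $N^1$ and every $\delta>0$, there are indices $N^3>N^2\ge N^1$, numbers $\omega,\rho\in[0,\delta]$ and an integer $i$ such that, with $\sigma_n=\omega\sum_{N^1\le j<n}\gamma_j$:*

- (a) $\sum_{N^2\le n<N^3}\tau_n\le\delta$ *and* $\sum_{N^1\le n<N^3}(\omega\gamma_n)^2\le\delta$;
- (b) $\rho\sum\{\gamma_n:\ N^1\le n<N^2,\ |\sigma_n-i|<1\}\le\delta$;
- (c) $\rho\sum\{\gamma_n:\ N^2\le n<N^3,\ |\sigma_{n+1}-i|\le\frac12\}\ge1$.

*Proof.* Divide the sufficiently large indices into consecutive blocks $[j_l,j_{l+1})$ on each of which $\sum\tau_n\in[\delta/4,\delta/2]$. Put $B_l=\beta_{j_l}$.

*Case 1: for some $M$, $B_{l+1}\le MB_l$ for infinitely many $l$.* For a large such $l$, take
$$N^2=j_l,\qquad N^3=j_{l+1},\qquad\omega=\frac{12}{\delta B_l},\qquad\rho=2\omega.$$
Then $\sigma_{N^3}-\sigma_{N^2}\ge3$. By dominated convergence,
$$\sum_{n<N^3}(\omega\gamma_n)^2\le\frac{144}{\delta^2}\sum_n\tau_n^2\min\{M,\beta_n/B_l\}^2\longrightarrow0\qquad(l\to\infty).$$
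So (a) holds, and every increment of $\sigma_n$ before $N^3$ is at most $\frac14$.

Choose an integer $i\in[\sigma_{N^2}+1,\sigma_{N^2}+2)$. The sum in (b) is then empty. The increments counted in (c) cover $[i-\frac12,i+\frac14]$, so the left side of (c) is at least $\frac32$.

*Case 2: $B_{l+1}/B_l\to\infty$.* Then $\sum_{n<j_l}\gamma_n=O(B_l)$. For large $l$, take
$$N^2=j_l,\qquad N^3=j_{l+2},\qquad\omega=0,\qquad i=0,\qquad\rho=\frac4{\delta B_{l+1}}.$$
Property (a) is immediate, and the left side of (b) is $O(B_l/B_{l+1})$. The block $[j_{l+1},j_{l+2})$ alone gives (c). ∎
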